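# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR AVERAGED ALTERNATING REFLECTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Combettes, and Luke described the asymptotic behavior of the averaged alternating reflections (Douglas–Rachford) method for two nonempty closed convex sets, possibly disjoint, in a real Hilbert space. We give a short proof of their full theorem from the projection theorem, the parallelogram law, and basic properties of weak convergence. The proof compares the given orbit with three others through one inequality. It quotes no convergence theorem for nonexpansive maps and does not use the theory of the minimal displacement vector. The same argument yields the later refinement of Bauschke and Moursi: if a best approximation pair exists, then the shadow sequence converges weakly.

**Keywords:** Averaged alternating reflections, best approximation pair, convex set, Douglas–Rachford algorithm, gap vector, shadow sequence, weak convergence.

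## 1 Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space, whose inner product and norm are written } \langle\cdot,\cdot\rangle \text{ and } \|\cdot\|, \tag{1}$$

and that

$$\text{the sets } A,B\subset X \text{ are nonempty, closed, and convex.} \tag{2}$$

The two sets may be disjoint. A *best approximation pair* relative to $(A,B)$ is a solution of the problem

$$\text{minimize } \|a-b\| \text{ over } (a,b)\in A\times B. \tag{3}$$

Write $P_A,P_B$ for the projectors onto the two sets, and $R_A=2P_A-I$, $R_B=2P_B-I$ for the reflectors. The *Averaged Alternating Reflections (AAR)* method approaches (3) by following the orbit

$$x_n=T^nx_0,\qquad\text{where}\quad T=\tfrac12(R_AR_B+I), \tag{4}$$

of a point $x_0\in X$, together with its *shadow sequence* $(P_Bx_n)_{n\in\mathbb N}$.

For intersecting sets, the analysis of (4) goes back to Lions and Mercier [9], and weak convergence of the shadow sequence is due to Svaiter [13]. The general case is the subject of the main theorem of Bauschke, Combettes, and Luke [2, Theorem 3.13]. Bauschke and Moursi [4, Theorem 5.5] later strengthened its statement about weak cluster points to weak convergence. In outline, these results read as follows.

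**Fact 1.1** *Every orbit* (4) *has the following properties.*

(i) *It converges weakly to a fixed point of $T$ if $A\cap B\ne\varnothing$, and $\|x_n\|\to+\infty$ if $A\cap B=\varnothing$.*

(ii) *The pairs $(P_AP_Bx_n,P_Bx_n)$ converge weakly to a solution of* (3) *if there is one, and $\|P_Bx_n\|\to+\infty$ if there is none.*

We record this for orientation only. It is proved afresh, in full detail, as Theorem 3.4.

The proof in [2] rests on theorems of Pazy [11], of Baillon, Bruck, and Reich [1], and of Opial [10]. The first two give the convergence of $x_n-x_{n+1}$ to the *minimal displacement vector*, the element of least norm in the closure of the range of $I-T$. This vector must then be identified, and the fixed points of a translate of $T$ must be located. The argument in [4] starts from the results of [2]. Recent work on inconsistent problems likewise takes the convergence of the steps from [1]; see [7, Fact 2.2].

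Our purpose is to prove [2, Theorem 3.13], with the refinement of [4], without this apparatus. One inequality, (9) below, relates any two orbits of $T$, and we choose the second orbit in three ways. Starting it at an arbitrary point of $A$ determines the limit of $x_n-x_{n+1}$. Starting it at a fixed point settles the behavior of $(x_n)$. Starting it at a point of $B$ nearest to $A$ settles the behavior of $(P_Bx_n)$. The individual ingredients have antecedents, which are credited in Remark 3.7. Our contribution is the shorter route through them.

Section 2 contains the geometry that we need. Section 3 proves the theorem and compares the proof with earlier ones.

**Notation.** $I$ is the identity on $X$, $\operatorname{Fix}T$ is the set of fixed points of $T$, and $\mathbb N=\{0,1,2,\dots\}$. For a convex set $C$, the normal cone $N_C(x)$ is $\{u\in X:(\forall c\in C)\ \langle c-x,u\rangle\le0\}$ if $x\in C$, and is empty otherwise. The arrow $\rightharpoonup$ stands for weak convergence, and a *weak cluster point* is the weak limit of a subsequence. We use freely that bounded sequences have weak cluster points, that weakly convergent sequences are bounded, and that closed convex sets are weakly closed.

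## 2 The gap between two closed convex sets

**Fact 2.1** *Let $C\subset X$ be nonempty, closed, and convex. Each $x\in X$ has a unique nearest point $P_Cx$ in $C$, and*

$$p=P_Cx\quad\Leftrightarrow\quad p\in C\ \text{ and }\ (\forall c\in C)\ \ \langle c-p,x-p\rangle\le0. \tag{5}$$

*Moreover, $R_C=2P_C-I$ is nonexpansive: $\|R_Cx-R_Cy\|\le\|x-y\|$ for all $x,y\in X$.*

*Proof.* The first assertion is the projection theorem; see [8]. For the second, put $p=P_Cx$ and $q=P_Cy$. By (5),
$$\|R_Cx-R_Cy\|^2-\|x-y\|^2=4\langle q-p,x-p\rangle+4\langle p-q,y-q\rangle\le0.\qquad\square$$

As in [2], we set

$$D=\overline{B-A},\qquad v=P_D(0),\qquad E=A\cap(B-v),\qquad F=(A+v)\cap B. \tag{6}$$

Thus $\|v\|=\inf\|A-B\|$ and $E=F-v$. If $A\cap B\neq\varnothing$, then $v=0$ and $F=A\cap B$. By (5), we have $\langle d-v,v\rangle\ge0$ for every $d\in D$, and therefore

$$-v\in N_D(v)\qquad\text{and}\qquad(\forall d\in D)\ \ \|d-v\|^2\le\|d\|^2-\|v\|^2. \tag{7}$$

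**Proposition 2.2** *For $f,u\in X$, the following are equivalent.*

(i) *$f\in F$ and $u\in N_D(v)$.*

(ii) *$P_B(f+u)=f$ and $P_A(f-v-u)=f-v$.*

*Proof.* Both conditions require $f\in F$, so assume this. Then (i) says that $\langle b-a-v,u\rangle\le0$ for all $(a,b)\in A\times B$. By (5), condition (ii) says that $\langle b-f,u\rangle\le0$ and $\langle f-v-a,u\rangle\le0$ for all such $(a,b)$. The last two inequalities add up to the first. Conversely, they are its special cases $a=f-v$ and $b=f$. $\square$

## 3 The orbits of the AAR method

Expanding the reflectors in (4) gives

$$I-T=P_B-P_AR_B. \tag{8}$$

We begin with the orbits that can be written down explicitly.

**Proposition 3.1**

(i) $\operatorname{Fix}T=(A\cap B)+N_D(0)$.

(ii) *If $f\in F$ and $n\in\mathbb N$, then $T^nf=f-nv$ and $P_BT^nf=f$.*

*Proof.* (i): By (8), a point $x$ is fixed if and only if $P_Bx=P_AR_Bx$, that is, if and only if $x=f+u$ with $P_B(f+u)=f=P_A(f-u)$. This is impossible if $A\cap B=\varnothing$. Otherwise, apply Proposition 2.2 with $v=0$.

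(ii): By (7), Proposition 2.2 applies with $u=-nv$ and with $u=-(n+1)v$. It gives $P_B(f-nv)=f$ and $P_AR_B(f-nv)=P_A(f+nv)=f-v$. Hence $T(f-nv)=f-(n+1)v$ by (8), and the claim follows by induction. $\square$

**Proposition 3.2 (two orbits)** *Let $x_n=T^nx_0$ and $y_n=T^ny_0$, where $x_0,y_0\in X$, and set*
$$w_n=(x_n-x_{n+1})-(y_n-y_{n+1}),$$
$$q_n=\|P_Bx_n-P_By_n\|^2+\|(x_n-P_Bx_n)-(y_n-P_By_n)\|^2.$$
*Then*

$$(\forall n\in\mathbb N)\quad\|x_{n+1}-y_{n+1}\|^2+\|w_n\|^2\ \le\ q_n\ \le\ \|x_n-y_n\|^2. \tag{9}$$

*Consequently, $T$ is nonexpansive, the sequences $(\|x_n-y_n\|)$ and $(q_n)$ converge, and $w_n\to0$.*

*Proof.* By the parallelogram law, the three members of (9) are the values of
$$\tfrac12\|x_n-y_n\|^2+\tfrac12\|Rx_n-Ry_n\|^2$$
for $R=R_AR_B$, $R=R_B$, and $R=I$, respectively. So (9) holds because $R_A$ and $R_B$ are nonexpansive. In particular, $\|x_n-y_n\|^2$ decreases to a limit, and (9) forces $q_n$ to the same limit and $w_n$ to $0$. $\square$

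The next lemma is Opial's argument [10], with room for an extra term $\gamma_n$. That term lets it serve for both an orbit and its shadow.

**Lemma 3.3** *Let $S\subset X$ contain all weak cluster points of a sequence $(z_n)$ in $X$. Suppose that there are numbers $\gamma_n\ge0$ such that $\big(\|z_n-s\|^2+\gamma_n\big)$ converges in $\mathbb R$ for every $s\in S$. If $S=\varnothing$, then $\|z_n\|\to+\infty$. Otherwise, $(z_n)$ converges weakly to a point of $S$.*

*Proof.* If $S=\varnothing$, then $(z_n)$ has no bounded subsequence. Otherwise $(z_n)$ is bounded, and it suffices to show that any two weak cluster points $s,t$ coincide. Subtracting the convergent sequences attached to $s$ and $t$ shows that $\langle z_n,s-t\rangle$ converges. Its limit equals both $\langle s,s-t\rangle$ and $\langle t,s-t\rangle$, so $s=t$. $\square$

**Theorem 3.4 (asymptotic behavior of the AAR method)** *Assume* (1)–(2), *let $x_0\in X$, and define $(x_n)$ by* (4) *and $D,v,E,F$ by* (6).

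(i) *$x_n-x_{n+1}=P_Bx_n-P_AR_Bx_n\to v$ and $P_Bx_n-P_AP_Bx_n\to v$.*

(ii) *If $A\cap B=\varnothing$, then $\|x_n\|\to+\infty$. Otherwise, $(x_n)$ converges weakly to a point of $\operatorname{Fix}T=(A\cap B)+N_D(0)$.*

(iii) *The shadows behave as follows.*

- (a) *If $F=\varnothing$, then $\|P_Bx_n\|\to+\infty$ and $\|P_AP_Bx_n\|\to+\infty$.*
- (b) *If $F\ne\varnothing$, then there is a best approximation pair $(e,f)\in E\times F$ such that*
$$P_Bx_n\rightharpoonup f,\qquad P_AR_Bx_n\rightharpoonup e,\qquad P_AP_Bx_n\rightharpoonup e.$$

*Proof.* Put $b_n=P_Bx_n$ and $a_n=P_AR_Bx_n$, so that $x_n-x_{n+1}=b_n-a_n$ by (8).

(i): Apply Proposition 3.2 with $y_0=a$, an arbitrary point of $A$. Since $T$ is nonexpansive and $R_Aa=a$,

$$\|y_n-y_{n+1}\|\le\|a-Ta\|=\tfrac12\|R_Aa-R_AR_Ba\|\le\tfrac12\|a-R_Ba\|=\|a-P_Ba\|. \tag{10}$$

As $w_n\to0$, we obtain $\limsup\|b_n-a_n\|\le\|a-P_Ba\|$. Taking the infimum over $a\in A$, and using $a_n\in A$ for the first inequality, we get
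$$\limsup\|b_n-P_Ab_n\|\le\limsup\|b_n-a_n\|\le\|v\|.$$
Both $b_n-P_Ab_n$ and $b_n-a_n$ lie in $D$, so both tend to $v$ by (7).

(ii): Suppose that $x_{k_n}\rightharpoonup x$. By (i), the averages $(x_0-x_n)/n$ of the first $n$ steps tend to $v$. Since $(x_{k_n})$ is bounded, $v=0$. Hence
$$\|x_n-Tx\|\le\|x_n-x_{n+1}\|+\|x_n-x\|=\|x_n-x\|+o(1).$$
Because $x_{k_n}-x$ is bounded and tends weakly to $0$, it follows that
$$\|x-Tx\|^2=\lim\big(\|x_{k_n}-Tx\|^2-\|x_{k_n}-x\|^2\big)\le0.$$
Thus $\operatorname{Fix}T$ contains every weak cluster point of $(x_n)$. For $y_0\in\operatorname{Fix}T$, Proposition 3.2 shows that $\|x_n-y_0\|$ converges. So Lemma 3.3 applies to $(x_n)$ with $S=\operatorname{Fix}T$ and $\gamma_n=0$. By Proposition 3.1(i), this set has the stated form and is empty exactly when $A\cap B$ is.

(iii): If $b_{k_n}\rightharpoonup b$, then $a_{k_n}\rightharpoonup b-v$ by (i), so $b\in B$ and $b-v\in A$. Thus $F$ contains every weak cluster point of $(b_n)$. For $y_0=f\in F$, Propositions 3.1(ii) and 3.2 show that

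$$q_n=\|b_n-f\|^2+\|x_n-b_n+nv\|^2 \tag{11}$$

converges. The last term does not depend on $f$. Taking it as $\gamma_n$, we may apply Lemma 3.3 to $(b_n)$ with $S=F$. Hence $\|b_n\|\to+\infty$ if $F=\varnothing$, and otherwise $b_n\rightharpoonup f$ for some $f\in F$.

By (i), both $a_n$ and $P_Ab_n$ differ from $b_n-v$ by vectors tending to $0$ in norm. This gives (a), and the limits in (b) with $e=f-v\in E$. Finally, $\|e-f\|=\|v\|=\inf\|A-B\|$, so $(e,f)$ solves (3). $\square$

**Remark 3.5** Theorem 3.4 contains all of [2, Theorem 3.13]. Parts (i), (ii), and (iii)(a) are the same. Part (iii)(b) there asserts that $(P_Bx_n)$ and $(P_AP_Bx_n)$ are bounded, with weak cluster points in $F$ and $E$ respectively, and that the weak cluster points of $\big((P_AR_Bx_n,P_Bx_n)\big)$ and $\big((P_AP_Bx_n,P_Bx_n)\big)$ solve (3). Each of these assertions follows from the weak convergence proved above.

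**Remark 3.6 (comparison with earlier proofs)** Four stages of the earlier arguments are removed.

(i) *The minimal displacement vector.* In [2], the convergence of $x_n-x_{n+1}$ is imported from [1, 11], and the limit is identified in [2, Proposition 3.3(ii) and Theorem 3.4]. One could instead import the theorem of Reich and Shafrir [12], which compares one step with $k$ steps for every $k$. Here (10) and $w_n\to0$ give the convergence and the limit together, whether or not the distance between the sets is attained. The convexity of the closure of the range of $I-T$ plays no role.

(ii) *The divergence theorem.* In [2], the assertion $\|x_n\|\to+\infty$ is a second appeal to [1]. Here it comes from the cluster point argument that weak convergence requires anyway.

(iii) *The translated operator.* The two-sided description of $\operatorname{Fix}(T+v)$ in [2, Theorem 3.5] and the study of its orbits in [2, Lemma 3.12] are not needed. Only the explicit orbits of Proposition 3.1 are used.

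(iv) *A separate proof of shadow convergence.* In [4], the results of [2] are combined with summability estimates for inner products [4, Corollary 5.2] and a Fejér principle for two coupled sequences [4, Lemma 5.3]. Here (11) gives boundedness and weak convergence at once, through the lemma already used for $(x_n)$.

**Remark 3.7 (sources of the ingredients)** Inequality (7), the implication (i)$\Rightarrow$(ii) of Proposition 2.2, both statements of Proposition 3.1, and the idea of bounding the shadows by comparison with $f-nv$ come from [2]. The bound $\|a-Ta\|\le\|a-P_Ba\|$ appears, with a different derivation, in the proof of [2, Theorem 3.4].

Inequality (9) can be read off from the identities in [4, Theorem 2.7] and their proof. When $y_0$ is a fixed point, $q_n$ is the squared primal–dual distance on which Svaiter's proofs [13, 14] are based. Fejér monotonicity of shadows in the inconsistent case is studied in [5, Section 5].

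The property $w_n\to0$ is an instance of the strong nonexpansiveness of Bruck and Reich [6], to whom we owe the idea of comparing the steps of two orbits. It is recorded for the Douglas–Rachford operator in [4, Corollary 5.2]. A related comparison, under the assumption $\operatorname{Fix}(T+v)\ne\varnothing$, appears in [3, Lemma 3.9].

## References

Statement numbers in [3, 4, 5, 7] refer to the arXiv versions.

[1] J. B. Baillon, R. E. Bruck, and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.,* vol. 4, pp. 1–9, 1978.

[2] H. H. Bauschke, P. L. Combettes, and D. R. Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, *J. Approx. Theory,* vol. 127, pp. 178–192, 2004.

[3] H. H. Bauschke, M. N. Dao, and W. M. Moursi, On Fejér monotone sequences and nonexpansive mappings, arXiv:1507.05585, 2015.

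[4] H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm, *Math. Program.,* vol. 164, pp. 263–284, 2017; arXiv:1604.04603.

[5] H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems, arXiv:2106.11547, 2021.

[6] R. E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.,* vol. 3, pp. 459–470, 1977.

[7] R. Campoy, C. López-Pastor, and D. Torregrosa-Belén, Graph splitting algorithms for inconsistent feasibility problems, arXiv:2611.02825, 2026.

[8] F. Deutsch, *Best Approximation in Inner Product Spaces,* New York: Springer-Verlag, 2001.

[9] P. L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.,* vol. 16, pp. 964–979, 1979.

[10] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.,* vol. 73, pp. 591–597, 1967.

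[11] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.,* vol. 9, pp. 235–240, 1971.

[12] S. Reich and I. Shafrir, The asymptotic behavior of firmly nonexpansive mappings, *Proc. Amer. Math. Soc.,* vol. 101, pp. 246–250, 1987.

[13] B. F. Svaiter, On weak convergence of the Douglas–Rachford method, *SIAM J. Control Optim.,* vol. 49, pp. 280–287, 2011.

[14] B. F. Svaiter, A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem, arXiv:1809.00967, 2018.
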